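\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\sv}{\boldsymbol{s}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\BS}{\mathcal{SB}_d}
\newcommand{\Xs}{\mathcal{X}_d^{\ast}}
\newcommand{\Is}{\mathscr{I}_{d-1}^{\ast}}
\DeclareMathOperator{\rank}{rank}

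\title{Symmetric Bernoulli distributions with minimal convex sums:
an elementary proof of their characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mutti and Semeraro described all the distributions on $\{0,1\}^d$ with
marginal means $\tfrac12$ whose sum is minimal in convex order. Their
description consists of three conditions on the coefficients of an
associated polynomial, together with a rule that recovers the
distributions from the polynomial. Their proof expands this polynomial in
generators obtained from the Gr\"obner basis of an ideal of points. We give
a short, self-contained proof for every $d\ge2$ that needs neither the ideal
nor its generators. The first condition locates the support, and the other
two turn out to be the marginal constraints themselves. Necessity,
sufficiency and the recovery rule then follow from a single equivalence.

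\medskip
\noindent\textbf{Keywords}: symmetric Bernoulli distributions, palindromic
distributions, convex order, negative dependence.
\end{abstract}

\section{Introduction}

How concentrated can a sum $X_1+\dots+X_d$ be when the law of each term is
prescribed and the dependence is free? In risk theory this question is
usually posed in terms of the convex order. The largest sum is the
comonotonic one (see \cite{KDG}), whereas a smallest sum need not exist
(see \cite{BJW}). A joint distribution that attains a smallest sum is
called a $\Sigma_{cx}$-smallest element of its Fr\'echet class \cite{PW}.

For Bernoulli marginals such elements always exist, and their sum takes at
most two values, which are consecutive integers (see \cite{BRVY} and
\cite{FS24}). They are exactly the $\Sigma$-countermonotonic Bernoulli
distributions \cite{CMMS}, so they also represent extremal negative
dependence. We are concerned with the class $\BS$ of distributions on
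$\{0,1\}^d$ whose marginal means all equal $\tfrac12$. The main result of
Mutti and Semeraro \cite{MS} describes all the $\Sigma_{cx}$-smallest
elements of $\BS$ through the polynomial representation of Fontana and
Semeraro \cite{FS24}. Theorem~3.1 of \cite{MS} gives three necessary
conditions on the coefficients of the polynomial. Propositions~3.2 and~3.3
of \cite{MS} give the converse and list the minimal distributions that
correspond to each polynomial.\footnote{Statement numbers for \cite{MS}
refer to the arXiv version of July 2025.}

The proof in \cite{MS}, the only one we know of, depends on a chain of
algebraic results from \cite{FS24}. The polynomial of a distribution is
shown to lie in an ideal of points. A Gr\"obner basis of this ideal is
found, and the remainders of the monomials are computed by induction. This
gives an expansion in the so-called fundamental polynomials. Two of the
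three conditions are then extracted in \cite{MS} from the constant and
linear terms of the expansion, and a separate argument identifies the
distributions with a given polynomial.

Our contribution is to remove this chain. The sums of coefficients in the
third condition are the differences $\E[X_j]-\E[X_d]$, and the sum of all
the coefficients is $1-2\E[X_d]$. Once the support is known, the second
condition follows by adding these identities. As the identities can be read
in both directions, the three results of \cite{MS} merge into one
parametrization, Theorem~\ref{thm:main}. Its proof uses no outside result
and no induction, and it treats even and odd $d$ together.

The elementary facts that we combine have precedents. The description of
the support is the known result recalled above, which we reprove by the
classical comparison of a convex function with a chord. The splitting of a
distribution into a palindromic part and a remainder appears in
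Proposition~2.4 of \cite{MS}. In the closest recent work, Fontana and
Semeraro \cite{FS26} study extreme points and correlations for arbitrary
means. They extend the splitting to all Bernoulli distributions and observe
that it amounts to taking a positive part (Theorem~4.3 and Remark~4 there);
this is the form we use. Their Lemma~4.1 expresses the means as values of
the polynomial, and is linearly equivalent to our
identities~\eqref{eq:means}. What we add is that these facts alone give the
whole characterization, with no expansion in fundamental polynomials.

The paper is organized as follows. Section~\ref{sec:alg} sets up the
polynomial representation. Section~\ref{sec:min} states the
characterization and recovers the formulation of \cite{MS}, and
Section~\ref{sec:concl} concludes. The complete proofs are in
Appendices~\ref{app:A} and~\ref{app:B}. Appendix~\ref{app:C}, which is not
needed for the main result, counts the independent conditions.

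\section{Algebraic representation}\label{sec:alg}

Throughout, $d\ge2$ and $\mathcal{X}_d=\{0,1\}^d$. For a binary vector
$\xx$, let $|\xx|$ be the sum of its components and let $\bar{\xx}$ be the
vector obtained by exchanging zeros and ones. For
$\ii=(i_1,\dots,i_{d-1})\in\mathcal{X}_{d-1}$, put
$\sv_{\ii}=(i_1,\dots,i_{d-1},0)$. The pairs
$\{\sv_{\ii},\bar{\sv}_{\ii}\}$ form a partition of $\mathcal{X}_d$. Sums
over $\ii$ run over $\mathcal{X}_{d-1}$ unless another range is shown. By a
polynomial we mean a real multilinear polynomial
\[
P(\zz)=\sum_{\ii}a_{\ii}\zz^{\ii},
\qquad \zz^{\ii}=z_1^{i_1}\cdots z_{d-1}^{i_{d-1}},
\]
and we write $\|P\|=\sum_{\ii}|a_{\ii}|$.

As in \cite{FS24} and \cite{MS}, the polynomial of a probability mass
function (pmf) $f$ on $\mathcal{X}_d$ is
\begin{equation}\label{eq:H}
\HHH(f)=\sum_{\ii}a_{\ii}\zz^{\ii},
\qquad a_{\ii}=f(\sv_{\ii})-f(\bar{\sv}_{\ii}).
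\end{equation}
Thus $\HHH(f)=0$ means that $f(\xx)=f(\bar{\xx})$ for all $\xx$, that is,
$f$ is palindromic \cite{MW}. We denote by $u_{\ii}$ the pmf with mass
$\tfrac12$ at each of $\sv_{\ii}$ and $\bar{\sv}_{\ii}$; it belongs to
$\BS$. In the opposite direction, a polynomial $P$ defines a function $g^P$
on $\mathcal{X}_d$ by
\[
g^P(\sv_{\ii})=\max(a_{\ii},0),\qquad
g^P(\bar{\sv}_{\ii})=\max(-a_{\ii},0).
\]
If $P\ne0$, then $f^P=g^P/\|P\|$ is a pmf. It is called the \emph{type-0
pmf} of $P$, and it is the output of Algorithm~1 in \cite{MS}.

The first proposition is a change of coordinates on the set of all pmfs
(compare Remark~4 in \cite{FS26}).

\begin{proposition}\label{prop:coord}
The formula
\begin{equation}\label{eq:coord}
f=g^P+\sum_{\ii}w_{\ii}u_{\ii}
\end{equation}
defines a bijection from the pairs $(P,\ww)$ with all $w_{\ii}\ge0$ and
$\|P\|+\sum_{\ii}w_{\ii}=1$ onto the pmfs on $\mathcal{X}_d$. Under this
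bijection, $P=\HHH(f)$.
\end{proposition}

The second proposition writes the marginal constraints in these
coordinates.

\begin{proposition}\label{prop:marg}
A pmf $f$ on $\mathcal{X}_d$ belongs to $\BS$ if and only if the
coefficients of $\HHH(f)$ satisfy
\[
\sum_{\ii}a_{\ii}=0
\qquad\text{and}\qquad
\sum_{\ii:\,i_j=1}a_{\ii}=0,\quad j=1,\dots,d-1.
\]
\end{proposition}

\section{Minimal convex sums}\label{sec:min}

\begin{definition}
Let $\XX$ have pmf $f\in\BS$. We call $f$ \emph{$\Sigma_{cx}$-smallest} in
$\BS$ if
\[
\E[\phi(X_1+\dots+X_d)]\le\E[\phi(X'_1+\dots+X'_d)]
\]
for every convex $\phi\colon\RR\to\RR$ and every $\XX'$ with pmf in $\BS$.
\end{definition}

Keeping the notation of \cite{MS}, we put $M_d=\lfloor d/2\rfloor$,
$m_d=\lceil d/2\rceil$ and
\[
\Xs=\{\xx\in\mathcal{X}_d:|\xx|\in\{M_d,m_d\}\},\qquad
\Is=\{\ii\in\mathcal{X}_{d-1}:|\ii|\in\{M_d,m_d\}\}.
\]
The next fact is known (see Proposition~5.2 in \cite{FS24} and Section~3 of
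\cite{CMMS}). We include its proof to keep the argument self-contained.

\begin{proposition}\label{prop:supp}
A pmf in $\BS$ is $\Sigma_{cx}$-smallest if and only if it vanishes outside
$\Xs$.
\end{proposition}

We now give a name to the three conditions of Theorem~3.1 in \cite{MS}.

\begin{definition}
A polynomial $P=\sum_{\ii}a_{\ii}\zz^{\ii}$ is \emph{admissible} if
\begin{enumerate}
\item[(C1)] $a_{\ii}=0$ whenever $\ii\notin\Is$;
\item[(C2)] $\sum_{\ii:\,|\ii|=k}a_{\ii}=0$ for every $k$;
\item[(C3)] $\sum_{\ii:\,i_j=1}a_{\ii}=0$ for $j=1,\dots,d-1$.
\end{enumerate}
\end{definition}

Given (C1), conditions (C2) and (C3) form a linear system
$A_d\av=\boldsymbol{0}$ in $\av=(a_{\ii}:\ii\in\Is)$. The matrix $A_d$ has
one row $(i_j:\ii\in\Is)$ for each $j\le d-1$, and one row for each
distinct $k\in\{M_d,m_d\}$, namely the indicator of $|\ii|=k$. Up to the
order of the rows, this is the matrix of Corollary~3.1 in \cite{MS}.

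\begin{theorem}\label{thm:main}
Let $d\ge2$. The $\Sigma_{cx}$-smallest elements of $\BS$ are exactly the
functions
\[
f=g^P+\sum_{\ii\in\Is}w_{\ii}u_{\ii},
\]
where $P$ is admissible, all $w_{\ii}\ge0$, and
$\|P\|+\sum_{\ii\in\Is}w_{\ii}=1$. This representation of $f$ is unique,
and $P=\HHH(f)$.
\end{theorem}

The characterization as stated in \cite{MS} is read off from
Theorem~\ref{thm:main}. Point~1 below is their Theorem~3.1 together with
Corollary~3.1, Point~2 contains their Proposition~3.2, and Point~3 is their
Proposition~3.3.

\begin{corollary}\label{cor:MS}
Let $d\ge2$.
\begin{enumerate}
\item If $f$ is $\Sigma_{cx}$-smallest in $\BS$, then $\HHH(f)$ is
admissible. In particular, its coefficients solve
$A_d\av=\boldsymbol{0}$.
\item The set $\mathcal{K}^{\ast}$ of $\Sigma_{cx}$-smallest elements of
$\BS$ with null polynomial is the convex hull of
$\{u_{\ii}:\ii\in\Is\}$.
\item Let $P\ne0$ be admissible. Then $f^P$ is a $\Sigma_{cx}$-smallest
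element of $\BS$. The $\Sigma_{cx}$-smallest elements whose polynomial is a
positive multiple of $P$ are exactly
\[
\lambda f^P+(1-\lambda)f^K,\qquad
\lambda\in(0,1],\quad f^K\in\mathcal{K}^{\ast}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
In \cite{MS}, coefficients and multipliers are rational. The bijection
\eqref{eq:coord} and its inverse preserve rationality, so the statements
and proofs are also valid with rational pmfs, coefficients and weights
throughout. Moreover, Proposition~3.3 of \cite{MS} assumes that $P$ lies in
the ideal of polynomials vanishing at $(1,\dots,1)$ and at the $d-1$ points
obtained from it by changing one sign. We do not need this assumption. It
holds for every admissible $P$, since the values at these points are
$\sum_{\ii}a_{\ii}$ and $\sum_{\ii}a_{\ii}-2\sum_{\ii:\,i_j=1}a_{\ii}$.
\end{remark}

We end the section with a polynomial taken from Example~3 of \cite{MS}.

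\begin{example}
Let $d=5$ and $P=(z_1-z_2)(z_3-z_4)$. This polynomial is admissible,
$\|P\|=4$, and $g^P$ is the indicator of the four points $10100$, $01010$,
$01101$, $10011$. By Theorem~\ref{thm:main}, the $\Sigma_{cx}$-smallest
pmfs with polynomial $\mu P$, $\mu>0$, are obtained as follows. Put mass
$\mu\le\tfrac14$ on each of the four points. Then distribute the remaining
mass $1-4\mu$ freely among the ten pairs $\{\xx,\bar{\xx}\}$ with
$|\xx|=2$, splitting it equally within each pair.
\end{example}

\section{Conclusion}\label{sec:concl}

A pmf on $\mathcal{X}_d$ is determined by the difference and the minimum of
its two values on each pair $\{\xx,\bar{\xx}\}$. For marginal means
$\tfrac12$, the marginal constraints involve only the differences, and
minimality of the sum only selects the pairs that may carry mass. These two
facts account for the whole characterization of Mutti and Semeraro. Their
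applications to extremal mixture and FGM copulas are not revisited here.

\appendix

\section{Proofs of Section~\ref{sec:alg}}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:coord}]
On each pair, \eqref{eq:coord} reads
\[
f(\sv_{\ii})=\max(a_{\ii},0)+\tfrac12w_{\ii},\qquad
f(\bar{\sv}_{\ii})=\max(-a_{\ii},0)+\tfrac12w_{\ii}.
\]
This is the unique ordered pair of numbers with difference $a_{\ii}$ and
minimum $w_{\ii}/2$. Both numbers are nonnegative exactly when
$w_{\ii}\ge0$, and their sum is $|a_{\ii}|+w_{\ii}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:marg}]
Let $\XX$ have pmf $f$ and let $j\le d-1$. By \eqref{eq:H},
\begin{equation}\label{eq:means}
\begin{aligned}
\sum_{\ii}a_{\ii}&=\PP(X_d=0)-\PP(X_d=1)=1-2\E[X_d],\\
\sum_{\ii:\,i_j=1}a_{\ii}&=\PP(X_j=1,X_d=0)-\PP(X_j=0,X_d=1)
=\E[X_j]-\E[X_d].
\end{aligned}
\end{equation}
These $d$ quantities all vanish if and only if every mean is $\tfrac12$.
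\end{proof}

\section{Proofs of Section~\ref{sec:min}}\label{app:B}

\begin{proof}[Proof of Proposition~\ref{prop:supp}]
Let $\XX$ have pmf $f\in\BS$ and put $S=X_1+\dots+X_d$, so that
$\E[S]=d/2$. Given a convex $\phi$, let $\ell$ be the affine function that
agrees with $\phi$ at $M_d$ and $M_d+1$. Convexity gives $\phi\ge\ell$ at
every integer, hence $\E[\phi(S)]\ge\ell(d/2)$. The bound does not depend
on $f$, and it is attained if $f$ vanishes outside $\Xs$. Every such $f$ is
therefore $\Sigma_{cx}$-smallest.

Conversely, the convex function $\phi(t)=|t-d/2|$ attains its minimum over
the integers exactly on $\{M_d,m_d\}$. Under $u_{\ii}$ with $|\ii|=M_d$,
the sum lies in this set almost surely. A pmf that minimizes $\E[\phi(S)]$
over $\BS$ must then have the same property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write an arbitrary pmf $f$ in the unique form \eqref{eq:coord}. Since
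$M_d+m_d=d$, the pair $\{\sv_{\ii},\bar{\sv}_{\ii}\}$ lies in $\Xs$ if
$\ii\in\Is$, and is disjoint from $\Xs$ otherwise. Its mass is
$|a_{\ii}|+w_{\ii}$. By Propositions~\ref{prop:marg} and~\ref{prop:supp},
$f$ is therefore a $\Sigma_{cx}$-smallest element of $\BS$ if and only if
\[
w_{\ii}=0\ \text{ for }\ii\notin\Is,\qquad
\text{(C1) and (C3) hold},\qquad
\sum_{\ii}a_{\ii}=0.
\]
It remains to see that, given (C1) and (C3), the last equation is
equivalent to (C2). Clearly (C2) implies it. Conversely, suppose that
$\sum_{\ii}a_{\ii}=0$. Adding the equations (C3) gives
$\sum_{\ii}|\ii|\,a_{\ii}=0$. By (C1), no degree other than $M_d$ and
$M_d+1$ occurs in $P$, so
\[
\sum_{\ii:\,|\ii|=M_d+1}a_{\ii}=\sum_{\ii}(|\ii|-M_d)\,a_{\ii}=0.
\]
The remaining coefficients, those of degree $M_d$, then also sum to zero.
This is (C2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:MS}]
Point~1 is part of Theorem~\ref{thm:main}, and Point~2 is its case $P=0$.
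For Point~3, note that for $\mu>0$ the polynomial $\mu P$ is admissible,
and $g^{\mu P}=\lambda f^P$ with $\lambda=\|\mu P\|$. By the theorem, the
pmfs in question are thus $\lambda f^P+\sum_{\ii\in\Is}w_{\ii}u_{\ii}$,
where $\lambda\in(0,1]$ and the $w_{\ii}\ge0$ sum to $1-\lambda$. By
Point~2, the second term ranges over $(1-\lambda)\mathcal{K}^{\ast}$.
Taking $\lambda=1$ gives $f^P$.
\end{proof}

\section{The matrix $A_d$: a complement}\label{app:C}

The rank of $A_d$ is found by induction in Proposition~C.1 of \cite{MS}.
The standard device of exchanging two coordinates gives it directly.

\begin{proposition}
Let $d\ge2$. Then $\rank(A_d)=d$ if $d$ is odd, and $\rank(A_d)=d-1$ if $d$
is even.
\end{proposition}

\begin{proof}
View the rows as functions of $\ii\in\Is$. The indicator rows add up to the
constant $1$, and each of them is an affine function of $|\ii|$. Hence the
row space is spanned by the $d$ functions $1,i_1,\dots,i_{d-1}$.

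Suppose that $c_0+\sum_jc_ji_j=0$ on $\Is$. If $j\ne l$ are indices in
$\{1,\dots,d-1\}$, then $d\ge3$ and $1\le M_d\le d-2$. So some $\ii$ with
$|\ii|=M_d$ has $i_j=1$ and $i_l=0$, and exchanging these two entries gives
$c_j=c_l$. The relation therefore has the form $c_0+c|\ii|=0$. If $d$ is
odd, $|\ii|$ takes two values on $\Is$, and the relation is trivial. If $d$
is even, $|\ii|=d/2$ on $\Is$, and the relations form a one-dimensional
space.
\end{proof}

The admissible polynomials thus form a vector space whose dimension is the
cardinality of $\Is$ minus $\rank(A_d)$. This dimension is $0$ for
$d=2,3,4$ and $5$ for $d=5,6$, in agreement with the examples in \cite{MS}.

\begin{thebibliography}{9}

\bibitem{BJW}
C.~Bernard, X.~Jiang, and R.~Wang.
Risk aggregation with dependence uncertainty.
\emph{Insurance: Mathematics and Economics}, 54:93--108, 2014.

\bibitem{BRVY}
C.~Bernard, L.~R\"uschendorf, S.~Vanduffel, and J.~Yao.
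How robust is the value-at-risk of credit risk portfolios?
\emph{The European Journal of Finance}, 23(6):507--534, 2017.

\bibitem{CMMS}
H.~Cossette, E.~Marceau, A.~Mutti, and P.~Semeraro.
Extremal negative dependence and the strongly Rayleigh property.
arXiv:2504.17679, 2025.

\bibitem{FS24}
R.~Fontana and P.~Semeraro.
High dimensional Bernoulli distributions: algebraic representation and
applications.
\emph{Bernoulli}, 30(1):825--850, 2024.

\bibitem{FS26}
R.~Fontana and P.~Semeraro.
Fr\'echet classes of high-dimensional Bernoulli distributions.
arXiv:2612.11479, 2026.

\bibitem{KDG}
R.~Kaas, J.~Dhaene, and M.~J. Goovaerts.
Upper and lower bounds for sums of random variables.
\emph{Insurance: Mathematics and Economics}, 27(2):151--168, 2000.

\bibitem{MW}
G.~M. Marchetti and N.~Wermuth.
Palindromic Bernoulli distributions.
\emph{Electronic Journal of Statistics}, 10(2):2435--2460, 2016.

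\bibitem{MS}
A.~Mutti and P.~Semeraro.
Symmetric Bernoulli distributions and minimal dependence copulas.
\emph{Journal of Multivariate Analysis}, 212:105545, 2026.
arXiv:2309.17346.

\bibitem{PW}
G.~Puccetti and R.~Wang.
Extremal dependence concepts.
\emph{Statistical Science}, 30(4):485--517, 2015.

\end{thebibliography}

\end{document}
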